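# Posterior consistency for an instrumental regression with a squared-exponential prior: A necessary and sufficient condition over Gaussian designs

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C11, C14, C26

*Keywords:* Instrumental regression, Gaussian process prior, Tikhonov regularization, Posterior inconsistency, Source condition

**Abstract.** Florens and Simoni (2012) prove that their regularized posterior is consistent when the structural function lies in the range of $\Omega_0^{1/2}$, where $\Omega_0$ is the prior covariance operator. We determine how far this assumption can be weakened for a fixed squared-exponential prior, when regressors and instruments have a known joint Gaussian distribution. With two or more endogenous regressors, consistency holds for every Gaussian design if and only if the structural function lies in the range of $\Omega_0^{\theta}$ for every $\theta<1/2$. This is true for the exact posterior and for regularization parameters that decrease like a power of the sample size $n$. If the condition is assumed for a single $\theta<1/2$, the norm of the exact posterior mean can grow like any power of $n$ below $n^{1/2-\theta}$. This exponent is sharp, and in these examples no choice of the regularization parameter gives consistency. With one endogenous regressor, no smoothness is needed.

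## 1. Introduction

When regressors are endogenous, the function of economic interest is not a conditional mean. Given a response $Y$, regressors $Z\in\mathbb R^p$ and instruments $W$, it is defined by

$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0. \tag{1}$$

Thus $\varphi$ solves $K\varphi=\mathbb E(Y|W)$, where $K$ is the conditional expectation given $W$. This equation is ill-posed, see Newey and Powell (2003), Hall and Horowitz (2005) and Darolles et al. (2011).

Florens and Simoni (2012), FS hereafter, give $\varphi$ a Gaussian prior with covariance proportional to an operator $\Omega_0$, and apply a Tikhonov regularization to the posterior. Their consistency theorem rests on their Assumption 4. For a centered prior, it says that the true function $\varphi_*$ lies in the reproducing kernel Hilbert space $\mathcal H=\mathcal R(\Omega_0^{1/2})$, where $\mathcal R$ denotes the range. This is restrictive. For the squared-exponential prior of their simulations, $\mathcal H$ contains no nonzero polynomial, and their own numerical examples violate the assumption. FS attribute the assumption to a lack of commutation between operators, but do not show that it is needed.

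Subsequent work gives sufficient conditions. Knapik et al. (2011) obtain contraction rates when $\Omega_0$ and $K^*K$ have a common eigenbasis. Agapiou et al. (2013) and Gugushvili et al. (2020) replace this by norm equivalences, in the tradition of Natterer (1984). For kernel estimators of (1), Singh et al. (2019) and Meunier et al. (2024) assume a solution in $\mathcal H$. Wang et al. (2021) and Baquet and Van Bever (2026) go outside $\mathcal H$ under link conditions, which compare $K$ with the kernel. Karvonen and Oates (2026) show that the squared-exponential prior gives overconfident variances in regression. These results do not say which structural functions cease to be consistently estimated when no link is imposed.

We answer this question for the squared-exponential prior and jointly Gaussian $(Z,W)$, with $K$ known. For $p\ge2$, the set of functions that are consistently estimated under every Gaussian design is exactly

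$$\bigcap_{0<\theta<1/2}\mathcal R(\Omega_0^{\theta}). \tag{2}$$

The main work is the converse. For *each* function outside (2), we construct a design under which the exact posterior mean diverges polynomially along a subsequence. So does the regularized mean, for every deterministic regularization sequence without large gaps. The model is identified in this design, and the instruments can be made arbitrarily strong. We then find the worst-case exponent of divergence when $\varphi_*\in\mathcal R(\Omega_0^\theta)$. For $p=1$, the case simulated by FS, smoothness plays no role in consistency. As far as we know, these results are new. They add a conjugate example with a standard prior to the inconsistency examples of Diaconis and Freedman (1986).

Two ideas in the proofs are borrowed. We represent functions in a space of entire functions, where powers of the relevant operator act by a linear change of variables. This follows Bargmann (1961) and, for non-selfadjoint operators, Aleman and Viola (2018). To exclude cancellation in the regularized series we adapt the harmonic measure argument behind the overconvergence theorem of Ostrowski (1926).

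Section 2 describes the model. Section 3 states the results and Section 4 concludes. The Appendix contains the proofs.

## 2. The model

Let $X=\mathbb E(Z|W)$, $\Sigma=\mathrm{Var}(X)$, $S=\mathrm{Var}(Z|W)$ and $\Sigma_Z=\Sigma+S$.

**Assumption 1.** The vector $(Z,W)$ has a known centered Gaussian distribution, with $\Sigma$ and $S$ positive definite. We observe i.i.d. pairs $(y_i,w_i)$, $i\le n$, with $y_i=(K\varphi_*)(w_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma_*^2)$ is independent of $w_i$.

We call $(\Sigma,S)$ a *Gaussian design*. The operator $K$ is a Gaussian convolution, so it is injective and $\varphi_*$ is identified. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms under the law of $Z$. The functions that are square integrable under every design form the space

$$\mathcal G=\Big\{\varphi:\ \int\varphi(z)^2e^{-\epsilon|z|^2}dz<\infty\ \text{ for all }\epsilon>0\Big\}.$$

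**Assumption 2.** The error variance $\sigma^2$ has an Inverse Gamma prior with parameters $(\xi_0,s_0^2)$. Given $\sigma^2$, $\varphi$ is a centered Gaussian process with covariance operator $\sigma^2\Omega_0$, and $\Omega_0$ has kernel

$$\sigma_0\exp\{-\tfrac12(z-z')^\top L^{-1}(z-z')\}.$$

The number $\sigma_0>0$ and the positive definite matrix $L$ are fixed.

Both assumptions hold throughout. The simulations of FS have $p=1$ and $L=1/2$. A prior mean $\varphi_0$ is handled by replacing $\varphi_*$ with $\varphi_*-\varphi_0$.

Put $y_{(n)}=n^{-1/2}(y_i)_{i\le n}$ and $K_{(n)}\psi=n^{-1/2}(K\psi(w_i))_{i\le n}$. For $\alpha\ge1/n$ let

$$A_\alpha=\Omega_0K_{(n)}^*(\alpha I_n+K_{(n)}\Omega_0K_{(n)}^*)^{-1},\qquad \hat\varphi_\alpha=A_\alpha y_{(n)},\qquad \Omega_{y,\alpha}=\Omega_0-A_\alpha K_{(n)}\Omega_0 .$$

The regularized posterior $\mu^y_\alpha$ is Gaussian with mean $\hat\varphi_\alpha$ and covariance $\sigma^2\Omega_{y,\alpha}$, mixed over the posterior of $\sigma^2$. Our $\alpha$ is the quantity $\alpha_n+1/n$ of FS, so **$\alpha=1/n$ gives the exact posterior**. Consistency means that the mass of every $L^2$ ball centered at $\varphi_*$ tends to one in probability.

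**Definition 1.** A sequence $\alpha_n\ge1/n$, possibly data driven, is *admissible* if it tends to zero in probability. It is *regular* if it is also deterministic and $\log\alpha_{n+1}/\log\alpha_n\to1$.

The sequences $1/n+cn^{-r}$, with $c\ge0$ and $r>0$, are regular.

**Lemma 1.** *For admissible $\alpha_n$, $\int\|\varphi-\hat\varphi_{\alpha_n}\|^2\mu^y_{\alpha_n}(d\varphi)\to0$ in probability. Hence $\mu^y_{\alpha_n}$ is consistent if and only if $\|\hat\varphi_{\alpha_n}-\varphi_*\|\to0$ in probability.*

## 3. Asymptotic analysis

### 3.1. A necessary and sufficient condition

**Theorem 1.** *Let $p\ge2$ and $\varphi_*\in\mathcal G$. The following statements are equivalent.*

*(a) For one Gaussian design, or equivalently for all, $\varphi_*\in\mathcal R(\Omega_0^\theta)$ for every $\theta\in(0,1/2)$.*

*(b) The function $\varphi_*$ agrees almost everywhere with an entire function that satisfies, for every $\epsilon>0$,*

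$$|\varphi_*(z)|\le C_\epsilon\exp\{(\operatorname{Im}z)^\top L^{-1}\operatorname{Im}z+\epsilon|z|^2\},\qquad z\in\mathbb C^p. \tag{3}$$

*(c) For every Gaussian design and every admissible $\alpha_n$, $\mu^y_{\alpha_n}$ is consistent.*

*(d) For every Gaussian design there is a regular $\alpha_n$ for which $\mu^y_{\alpha_n}$ is consistent.*

*If these statements fail, then for every $\rho<1$ there are a Gaussian design with all canonical correlations above $\rho$, and a $\gamma>0$, with the following property. For every regular $\alpha_n$, $\alpha_n^{\gamma}\|\hat\varphi_{\alpha_n}\|_1\to\infty$ in probability along a subsequence.*

Condition (3) is easy to check. It holds for polynomials, exponentials and trigonometric polynomials. It fails for every function that is not entire, such as $e^{-|z|}$, $(1+|z|^2)^{-1}$ or a nonconstant logistic index. A probit index $\Phi(v^\top z)$ satisfies it exactly when $v^\top Lv\le2$. Almost every draw from the prior satisfies (a), in agreement with Doob (1949).

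The intuition for the failure is as follows. The eigenfunctions of $K\Omega_0K^*$ are even or odd in each of $p$ suitable coordinates. Damping an expansion in these functions therefore leaks signal from a frequency to its mirror images. If $K$ attenuates a mirror image more than the original frequency, inverting $K$ amplifies the leak.

**Remark 1.** The design in the last part of Theorem 1 depends on $\varphi_*$, and this includes the marginal variance of $Z$. The theorem does not say that (a) is necessary under each individual design.

### 3.2. One endogenous regressor

When $p=1$, the only mirror image of a frequency $\omega$ is $-\omega$, and $K$ attenuates both equally.

**Theorem 2.** *Let $p=1$. For every $\varphi_*\in\mathcal G$, every Gaussian design and every admissible $\alpha_n$, $\mu^y_{\alpha_n}$ is consistent.*

**Remark 2.** This covers the design and the functions $z^2$ and $e^{-|z|}$ of Cases I and II in FS. It includes the exact posterior, so their Lemma 2, which asserts inconsistency at an arbitrary truth, does not hold as stated. Its proof multiplies $\sqrt n$ by a factor that is not shown to stay away from zero. In the white noise model with a common eigenbasis, consistency of the exact posterior was already known from Knapik et al. (2011).

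### 3.3. Rate of divergence

We now replace the exponent $1/2$ in the assumption of FS by a smaller $\theta$.

**Theorem 3.** *Let $0\le\theta<1/2$.*

*(i) For every Gaussian design and every $\varphi_*\in\mathcal R(\Omega_0^\theta)$, there is a $C$ such that $\mathbb E\|\hat\varphi_\alpha\|^2\le C\alpha^{2\theta-1}$ for all $n$ and all $\alpha\in[1/n,1]$.*

*(ii) Let $p\ge2$ and $0<\gamma<1/2-\theta$. There are a Gaussian design and a positive definite $M$ such that $\varphi_*(z)=\exp(-z^\top M^{-1}z/2)$ belongs to $\mathcal R(\Omega_0^\theta)$ and, in probability:*

1. *$\alpha_n^\gamma\|\hat\varphi_{\alpha_n}\|_1\to\infty$ for every admissible $\alpha_n$;*
2. *$\inf_{\alpha\ge1/n}\|\hat\varphi_\alpha-\varphi_*\|$ converges to a positive constant;*
3. *for every $z\in\mathbb R^p$, $|\hat\varphi_{1/n}(z)|\to\infty$ along a subsequence.*

The worst-case exponent for the exact posterior mean is therefore $1/2-\theta$. Property 1 holds along the whole sequence. Property 2 excludes every rule for choosing $\alpha$, even one that knows $\varphi_*$. Property 3 shows that the failure is not confined to the tails of $Z$.

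For the kernel used by FS, the threshold appears in a one-parameter family.

**Corollary 1.** *Let $p\ge2$, let the prior kernel be $\sigma_0e^{-|z-z'|^2}$, and let $\varphi_*(z)=e^{-c|z|^2}$ with $c>0$. If $c\le2$, then $\mu^y_{\alpha_n}$ is consistent for every Gaussian design and every admissible $\alpha_n$. If $c>2$, then properties 1–3 hold for some Gaussian design and some $\gamma>0$.*

## 4. Conclusions

For a squared-exponential prior and at least two endogenous regressors, the smoothness assumption of FS can be relaxed from $\mathcal R(\Omega_0^{1/2})$ to the intersection (2). It cannot be relaxed further if consistency is to hold for all Gaussian designs. Tikhonov regularization along a regular sequence does not enlarge this set. Gaussian designs with a single regressor cannot reveal the restriction.

We have kept $K$ known and the length-scale matrix $L$ fixed. Whether a prior on $L$ removes the divergence remains open. So does the description of the consistently estimated functions when the law of $Z$ is fixed and only the instruments vary.

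## Appendix. Proofs

We use the following notation and standard facts.

– $G_V$ is the $\mathcal N(0,V)$ density. We regard $K\psi=G_S*\psi$ as a function of $X$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $\alpha$. Symmetric matrices are ordered as quadratic forms, and vectors componentwise.

– Under a linear change of $z$, the matrices $\Sigma,S,L$ transform as covariances and the estimator is equivariant. In *normal coordinates*, $\Sigma=I$ and $\Lambda=L+2S$ is diagonal. Write $\Lambda=D+D^{-1}-2I$, where $D=\mathrm{diag}(e^{-a_j})$ and $a_j>0$. Put

$$J=(I-D^2)^{1/2},\qquad \Gamma=\Sigma_Z-D,\qquad \Gamma_0=\Gamma+L/2=(D^{-1}-D)/2,$$

$$R=J\Gamma^{-1}J-D,\qquad R_+=J(\Sigma_Z+D)^{-1}J+D .$$

We have $R_+>D$, $J\Gamma_0^{-1}J=2D$ and $J(I-D)^{-1}J=I+D$. Hence $L>0$ and $S>0$ amount to $D<R<I$. Conversely, any such pair $(D,R)$ determines positive definite $S$ and $L$. A change of coordinates carries this $L$ to the prescribed one, so the pair comes from a design.

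– For $m\in\mathbb N^p$ let $e_m=h_m/\sqrt{G_I}$, where $h_m$ are the orthonormal Hermite functions with $h_0(x)\propto\exp\{-\frac14\sum_jx_j^2\coth(a_j/2)\}$. The $e_m$ form an orthonormal basis of $L^2(X)$. For $v>0$, Mehler's formula gives

$$\sum_me^{-v\cdot m}e_m(x)e_m(x')=c_v\exp\sum_j\Big\{\frac{x_j^2+x_j'^2}{4}-\frac{\coth\frac{a_j}2}{8}\Big[\tanh\tfrac{v_j}2\,(x_j+x_j')^2+\coth\tfrac{v_j}2\,(x_j-x_j')^2\Big]\Big\}, \tag{4}$$

locally uniformly in complex $x,x'$. The Hermite generating function gives

$$G_I(x)\sum_m e_m(x)\frac{u^m}{\sqrt{m!}}=c\,e^{u^\top Du/2}G_{I-D}(x-Ju),\qquad u\in\mathbb C^p. \tag{5}$$

At $v=a$, (4) is proportional to $G_\Lambda(x-x')$, and so to the kernel of $K\Omega_0K^*$. This operator therefore has eigenfunctions $e_m$ and eigenvalues $\lambda_m=\lambda_0e^{-a\cdot m}$, as in Rasmussen and Williams (2006, Section 4.3.1).

– For $\psi\in L^2(Z)$ and $b\in\mathbb R^p$, put

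$$\psi_m=\langle K\psi,e_m\rangle,\qquad \mathcal F\psi(u)=\sum_m\psi_m\frac{u^m}{\sqrt{m!}},\qquad |\psi|_b^2=\sum_me^{b\cdot m}|\psi_m|^2 .$$

We also apply $|\cdot|_b$ to arbitrary sequences. Write $u=\xi+i\eta$ with $\xi,\eta$ real, and $V_b=\mathrm{diag}(e^{-b_j})$. By orthogonality of monomials,

$$|\psi|_b^2=c_b\int|\mathcal F\psi(u)|^2e^{-u^*V_bu}\,d\xi\,d\eta. \tag{6}$$

– The population version of $\hat\varphi_\alpha$ is $\varphi_\alpha=\Omega_0K^*(\alpha+K\Omega_0K^*)^{-1}K\varphi_*$. Its coefficients are $f_m\varphi_{*m}$, where $f_m=\lambda_m/(\lambda_m+\alpha)$. By spectral calculus,

$$\|\varphi_\alpha\|_{\mathcal H}+\|\alpha\,\partial_\alpha\varphi_\alpha\|_{\mathcal H}\le C\min(\alpha^{-1/2},\alpha^{-1}). \tag{7}$$

Finally, $F=\mathcal F\varphi_*$, $T=K\Omega_0^{1/2}$ and $T_{(n)}=K_{(n)}\Omega_0^{1/2}$.

### A.1. Proof of Lemma 1

The integral equals $\mathbb E(\sigma^2|y_{(n)})\operatorname{tr}\Omega_{y,\alpha_n}$. By formula (11) of FS, the first factor is at most $(s_0^2+\sum_iy_i^2)/(\xi_0+n-2)=\mathcal O_p(1)$. Next,

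$$\operatorname{tr}\Omega_{y,\alpha}=\operatorname{tr}\big[\Omega_0\,\alpha(\alpha+T_{(n)}^*T_{(n)})^{-1}\big]$$

increases with $\alpha$. For fixed $\alpha$, the law of large numbers for Hilbert–Schmidt operators gives the limit $\operatorname{tr}[\Omega_0\,\alpha(\alpha+T^*T)^{-1}]$. This limit tends to zero with $\alpha$, because $T$ is injective and $\Omega_0$ is trace class. The equivalence follows from Chebyshev's inequality. ∎

### A.2. The transform and the sampling error

**Lemma 2.** *For $\psi\in L^2(Z)$, with $\zeta=J\Gamma^{-1}z$,*

$$\mathcal F\psi(u)=c\,e^{u^\top Du/2}(G_\Gamma*\psi)(Ju)=c\,e^{-u^\top Ru/2}\int e^{u^\top\zeta}\psi(z)G_\Gamma(z)\,dz. \tag{8}$$

*Moreover:*

*(i) $|\mathcal F\psi(\xi+i\eta)|\le C\|\psi\|_1\exp(\frac12\eta^\top R\eta+C|\xi|^2)$.*

*(ii) If $V_b\le R$ and $V_b\le R_+$, then $\|\psi\|\le C|\psi|_b$.*

*(iii) If $R\le V_b$ and $\psi\in\mathcal G$, then $|\psi|_b<\infty$.*

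*(iv) If $V_b<R$, $\psi$ is continuous and $|\psi|_b<\infty$, then $|\psi(z)|\le C_z|\psi|_b$ and*

$$\psi(z)G_\Gamma(z)=c\int e^{-i\eta^\top\zeta-\eta^\top R\eta/2}\,\mathcal F\psi(i\eta)\,d\eta. \tag{9}$$

*Proof.* Integrating (5) against $G_S*\psi$ gives the first equality in (8). Expanding $G_\Gamma(z-Ju)$ gives the second. Since $\Gamma<\Sigma_Z$, we have $e^{\xi^\top\zeta}G_\Gamma(z)\le Ce^{C|\xi|^2}G_{\Sigma_Z}(z)$, which proves (i).

For a positive definite $N$, Plancherel's identity in $\eta$ and a Gaussian integral in $\xi$ give

$$\int|\mathcal F\psi|^2e^{-\xi^\top(N-R)\xi-\eta^\top R\eta}\,d\xi\,d\eta=c_N\int|\psi(z)|^2e^{\zeta^\top N^{-1}\zeta-z^\top\Gamma^{-1}z}\,dz .$$

For $N=R+R_+$,

$$JN^{-1}J=[\Gamma^{-1}+(2\Sigma_Z-\Gamma)^{-1}]^{-1}=\Gamma-\tfrac12\Gamma\Sigma_Z^{-1}\Gamma ,$$

so the right side is $c\|\psi\|^2$. Comparison with (6) proves (ii). For $N=2R>J\Gamma^{-1}J$, the exponent on the right is negative definite. This proves (iii).

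By Cauchy–Schwarz, $|\mathcal F\psi(u)|\le|\psi|_be^{u^*V_bu/2}$. Fourier inversion in (8) then gives (iv). ∎

**Lemma 3.** *Let $0<b<a$, $t\in[0,1]$ and $\tilde b>ta$ satisfy*

$$\tanh\frac{(1+t)a_j-b_j}{2}+\tanh\frac{\tilde b_j-ta_j}{2}>\tanh\frac{a_j}{2},\qquad j\le p. \tag{10}$$

*If $|\varphi_*|_{\tilde b}<\infty$, then $\sup_{\alpha\ge1/n}|\hat\varphi_\alpha-\varphi_\alpha|_b\to0$ in probability. Condition (10) always holds for $t=0$ and $\tilde b=b$.*

*Proof.* The last claim is the strict subadditivity of $\tanh$ on $(0,\infty)$.

Let $\mathbb P_n$ denote the sample mean and put $(\Delta\psi)_m=(\mathbb P_n-\mathbb E)(e_mK\psi)$. Call a pair $v,v'>0$ *good* if $\tanh(v_j/2)+\tanh(v'_j/2)>\tanh(a_j/2)$ for all $j$. By (4),

$$\Xi_v(x):=\sum_me^{-v\cdot m}e_m(x)^2=c_v\exp\sum_j\frac{x_j^2}{2}\Big(1-\frac{\tanh(v_j/2)}{\tanh(a_j/2)}\Big).$$

For a good pair, $\mathbb E[\Xi_v(X)\Xi_{v'}(X)]$ is therefore finite, and

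$$\mathbb E\sum_{m,m'}e^{-v\cdot m-v'\cdot m'}\big[(\mathbb P_n-\mathbb E)(e_me_{m'})\big]^2\le C/n .$$

When $|\psi|_{v'}<\infty$, the series $K\psi=\sum_m\psi_me_m$ converges pointwise. By Cauchy–Schwarz,

$$|\Delta\psi|_{-v}\le\mathcal O_p(n^{-1/2})\,|\psi|_{v'}\quad\text{uniformly in }\psi. \tag{11}$$

A second moment calculation also gives $|(\mathbb P_n\varepsilon e_m)_m|_{-v}=\mathcal O_p(n^{-1/2})$ for every $v>0$.

The estimator satisfies $\alpha\hat\varphi_\alpha=\Omega_0K_{(n)}^*(y_{(n)}-K_{(n)}\hat\varphi_\alpha)$. Its $m$th coefficient is thus $(\lambda_m/\alpha)\mathbb P_n[(y-K\hat\varphi_\alpha)e_m]$. For $d=\hat\varphi_\alpha-\varphi_\alpha$ and $r=\varphi_*-\varphi_\alpha$, this becomes

$$d_m=f_m\big[(\Delta r)_m-(\Delta d)_m+\mathbb P_n\varepsilon e_m\big].$$

Choose $\vartheta<1$ so close to one that the pairs $(\vartheta a-b,\,b)$ and $((\vartheta+t)a-b,\,\tilde b-ta)$ are good. Since $f_m^2\le(\lambda_m/\alpha)^s$ for $0\le s\le2$,

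$$|d|_b\le C\alpha^{-(\vartheta+t)/2}|\Delta r|_{b-(\vartheta+t)a}+C\alpha^{-\vartheta/2}\big(|\Delta d|_{b-\vartheta a}+\mathcal O_p(n^{-1/2})\big).$$

Also $(1-f_m)^2\le(\alpha/\lambda_m)^t$, so $|r|_{\tilde b-ta}\le C\alpha^{t/2}|\varphi_*|_{\tilde b}$. By (11), uniformly in $\alpha\ge1/n$,

$$|d|_b\le\mathcal O_p(n^{-(1-\vartheta)/2})\big(|\varphi_*|_{\tilde b}+|d|_b+1\big).$$

Finally, $|d|_b\le|d|_a<\infty$ because $d\in\mathcal H$, so the term $|d|_b$ on the right can be absorbed. ∎

We use two consequences of these lemmas.

**(C)** *Suppose that $0<b<a$, $V_b\le R$, $V_b\le R_+$ and $|\varphi_*|_b<\infty$. Then $\mu^y_{\alpha_n}$ is consistent for every admissible $\alpha_n$.*

Indeed, $|\varphi_\alpha-\varphi_*|_b\to0$ as $\alpha\to0$ by dominated convergence, and Lemmas 3, 2(ii) and 1 apply.

Call a design *stable* if there are $t\in[0,1]$ and $\tilde b>ta$ such that $R\le V_{\tilde b}$ and

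$$\tanh\frac{ta_j}{2}+\tanh\frac{\tilde b_j-ta_j}{2}>\tanh\frac{a_j}{2},\qquad j\le p. \tag{12}$$

**(S)** *For a stable design, $\varphi_*\in\mathcal G$ and fixed $z$, both $\|\hat\varphi_\alpha-\varphi_\alpha\|$ and $|\hat\varphi_\alpha(z)-\varphi_\alpha(z)|$ tend to zero in probability, uniformly in $\alpha\ge1/n$.*

To see this, take $b=\beta a$ with $\beta<1$ so close to one that $V_b<R$ and $V_b<R_+$. Then (12) implies (10), and Lemmas 2(ii)–(iv) and 3 apply.

### A.3. Lower bounds for the bias

Call a design *periodic* if, for some $a_0>0$, the ratio $a_1/a_0$ is an odd integer and the other ratios $a_j/a_0$ are even integers. Then

$$D^{i\pi/a_0}=P:=\mathrm{diag}(-1,1,\dots,1).$$

**Lemma 4.** *Consider a periodic design. Let $0<\gamma<1$ and $\delta>0$, and let $\eta_k\in\mathbb R^p$ satisfy $\tau_k=|\eta_k|^2\to\infty$ and*

$$|F(iPD^\gamma\eta_k)|\ge\exp(\tfrac12\eta_k^\top R\eta_k+\delta\tau_k). \tag{13}$$

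*Write $F(iD^s\eta_k)=\sum_{l\ge0}c_{kl}e^{-a_0ls}$, and let $l_k$ maximize $|c_{kl}|e^{-a_0l\gamma}$. Then $l_k/\tau_k$ is eventually bounded away from zero and infinity. If $\log(1/\alpha_k)/(a_0l_k)\to1$, then $\alpha_k^\gamma\|\varphi_{\alpha_k}\|_1\to\infty$.*

*Proof.* We omit the index $k$, except in $l_k$. We have $c_l=\sum_{a\cdot m=a_0l}\varphi_{*m}(i\eta)^m/\sqrt{m!}$. Put $q=\max_ja_j/a_0$. By Cauchy–Schwarz and the multinomial theorem,

$$|c_l|^2\le\|K\varphi_*\|^2\sum_{l/q\le j\le l}\tau^j/j! .$$

Thus $|c_l|\le e^{o(\tau)}$ if $l=o(\tau)$, and $|c_l|\le e^{-l}$ for $l\ge C\tau$. For $\gamma'>0$ put $A(\gamma')=\max_l|c_l|e^{-a_0l\gamma'}$. Cauchy's inequality and the tail bound give, for large $\tau$,

$$A(\gamma')\le\max_{t\in\mathbb R}|F(iD^{\gamma'+it}\eta)|\le C\tau A(\gamma')+1. \tag{14}$$

By (13),

$$\log A(\gamma)\ge\tfrac12\eta^\top R\eta+\delta\tau-o(\tau). \tag{15}$$

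Together with the two bounds on $c_l$, this proves the claim about $l_k$.

Suppose that $\alpha^\gamma\|\varphi_\alpha\|_1$ is bounded along a subsequence, and restrict to it. Put $g_l=(1+\alpha e^{a_0l}/\lambda_0)^{-1}$ and

$$\Psi(s)=\frac{e^{a_0l_k(s-\gamma)}}{A(\gamma)}\,\mathcal F\varphi_\alpha(iD^s\eta)=\sum_l g_l\,\frac{c_le^{-a_0l\gamma}}{A(\gamma)}\,e^{a_0(l-l_k)(\gamma-s)} .$$

Since $\alpha e^{a_0l_k}=e^{o(\tau)}$, we have $g_{l_k}=e^{o(\tau)}$ and $g_l\le\min(1,e^{o(\tau)-a_0(l-l_k)})$. Summing two geometric series gives

$$|\Psi(s)|\le e^{o(\tau)}\qquad\text{on the strip }|\operatorname{Re}s|\le\tfrac12\min(\gamma,1-\gamma).$$

On a small disc $|s|\le r$, Lemma 2(i) and (15) give

$$\log|\Psi(s)|\le-\log A(\gamma)-a_0l_k\gamma+\log\|\varphi_\alpha\|_1+\tfrac12\eta^\top R\eta+Cr\tau+C\le-\delta\tau+Cr\tau+o(\tau).$$

Fix $r$ so that the disc lies inside the strip and this bound is eventually below $-\delta\tau/2$.

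We now use the two-constants theorem (Ransford, 1995, Section 4.3). It bounds the logarithm of the modulus of a bounded holomorphic function by the average of its boundary bounds under harmonic measure. Apply it to the strip with the disc removed. The harmonic measure of the circle $|s|=r$ is bounded below on the part of the segment $[0,2\pi i/a_0]$ outside the disc. Hence $|\Psi|\le e^{-c\tau}$ on the whole segment.

However, the mean of $\Psi$ over this segment is the term $l=l_k$ of its series, whose modulus is $g_{l_k}=e^{o(\tau)}$. This is a contradiction. ∎

For $\varphi_*(z)=\exp(-z^\top M^{-1}z/2)$ with $M>0$, formula (8) gives

$$F(u)=c\,e^{-u^\top R_Mu/2},\qquad R_M=J(\Gamma+M)^{-1}J-D,\qquad -D<R_M<R. \tag{16}$$

**Lemma 5.** *Take this $\varphi_*$ and a periodic stable design. Suppose that, for some $\gamma\in(0,1)$ and some unit vector $\eta$,*

$$\eta^\top PD^\gamma R_MD^\gamma P\eta>\eta^\top R\eta. \tag{17}$$

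*Then properties 1–3 of Theorem 3 hold.*

*Proof. Property 1.* The function

$$h(\gamma')=\max_{t\in\mathbb R}\tfrac12\operatorname{Re}\big(\eta^\top D^{\gamma'+it}R_MD^{\gamma'+it}\eta\big)$$

is convex by Hadamard's three-lines theorem. After increasing $\gamma$ slightly, we may assume that (17) still holds and that $h$ is differentiable at $\gamma$. By (16), the vectors $\sqrt\tau\,\eta$ satisfy (13) for some $\delta>0$ and all large $\tau$. Let $l(\tau)$ be their maximizing index.

Near $\gamma$ the function $h$ is positive, so (14) gives $\tau^{-1}\log A(\gamma')\to h(\gamma')$ there. Also

$$\log A(\gamma')\ge\log A(\gamma)-a_0l(\tau)(\gamma'-\gamma).$$

Every limit point of $-a_0l(\tau)/\tau$ is therefore a subgradient of $h$ at $\gamma$. Hence $a_0l(\tau)/\tau\to-h'(\gamma)$, which is positive by Lemma 4. Given any sequence $\alpha_k\to0$, apply Lemma 4 with $\tau_k=\log(1/\alpha_k)/|h'(\gamma)|$. It follows that $\alpha^\gamma\|\varphi_\alpha\|_1\to\infty$ as $\alpha\to0$. Now use (S).

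*Property 2.* The function $\alpha\mapsto\|\varphi_\alpha-\varphi_*\|$ is continuous, and it never vanishes because every $f_m<1$. It tends to infinity at zero and to $\|\varphi_*\|$ at infinity. Its infimum is therefore positive, and (S) applies.

*Property 3.* By (S), it suffices to show that $\varphi_{1/n}(z)$ is unbounded. Suppose it is bounded. By (7), $\varphi_\alpha(z)$ varies by $\mathcal O(n^{-1/2})$ on $[1/(n+1),1/n]$, so $|\varphi_\alpha(z)|\le C\min(1,\alpha^{-1})$. Hence

$$\varphi^{(s)}(z)=\frac{\sin\pi s}{\pi\lambda_0^s}\int_0^\infty\alpha^{s-1}\varphi_\alpha(z)\,d\alpha$$

is holomorphic for $0<\operatorname{Re}s<1$.

For $1/2<\operatorname{Re}s<1$ the integral converges in $\mathcal H$, by (7). Since $\int_0^\infty\alpha^{s-1}f_m\,d\alpha=\pi\lambda_m^s/\sin\pi s$, we get $\mathcal F\varphi^{(s)}(u)=F(D^su)$. Put $Q(s)=R-D^sR_MD^s$. Its real part is positive definite for $\operatorname{Re}s\ge1/2$, because $\|R_M\|<1$ and $D<R$. Formula (9) now gives

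$$\varphi^{(s)}(z)^2=\frac{c_z}{\det Q(s)}\exp\{-\zeta^\top Q(s)^{-1}\zeta\},\qquad c_z>0.$$

By analytic continuation, this holds for $0<\operatorname{Re}s<1$ away from the zeros of $\det Q$. At such a zero, the right side would have a pole or an essential singularity. So $\det Q$ has no zero in this strip.

But on the line $\operatorname{Im}s=\pi/a_0$, the matrix $Q(s)$ is real and symmetric. It has a negative eigenvalue at $\operatorname{Re}s=\gamma$ by (17), and it is positive definite at $\operatorname{Re}s=1/2$. It is singular in between, a contradiction. ∎

### A.4. Proof of Theorem 1

Formulas (4)–(6), (8) and the expression for $F$ in (16) remain valid for $S=0$. In that case $K=I$ and $(\lambda_m,e_m)$ is the eigensystem of $\Omega_0$ itself. We call this the *exogenous case*. In it, $\varphi_*\in\mathcal R(\Omega_0^\theta)$ means $|\varphi_*|_{2\theta a}<\infty$.

**(a) implies (b).** Work in the exogenous case, with the given law of $Z$. For $\beta<1$, the series $\sum_m\varphi_{*m}e_m(z)$ converges locally uniformly on $\mathbb C^p$, and

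$$|\varphi_*(z)|^2\le|\varphi_*|_{\beta a}^2\sum_me^{-\beta a\cdot m}e_m(z)e_m(\bar z).$$

By (4), the last sum is a constant times the exponential of a quadratic form. This form is continuous in $\beta$ and equals $2(\operatorname{Im}z)^\top L^{-1}\operatorname{Im}z$ at $\beta=1$. This gives (3).

**(b) implies (c), and (a) for every design.** In $(G_\Gamma*\varphi_*)(Ju)$, move the domain of integration to $\mathbb R^p+iv$, which (3) permits. For every $\epsilon>0$ and real $v$,

$$|(G_\Gamma*\varphi_*)(Ju)|\le C_\epsilon\exp\{\tfrac12(J\eta-v)^\top\Gamma^{-1}(J\eta-v)+v^\top L^{-1}v+\epsilon(|u|^2+|v|^2)\}.$$

The first two terms are minimized by a $v$ linear in $\eta$. The minimum is $\frac12\eta^\top J\Gamma_0^{-1}J\eta=\eta^\top D\eta$. By (8), for every $\epsilon>0$,

$$|F(u)|\le C_\epsilon\exp(\tfrac12u^*Du+\epsilon|u|^2).$$

By (6), $|\varphi_*|_{\beta a}<\infty$ for all $\beta<1$. In the exogenous case this is (a). For a Gaussian design, take $\beta$ so close to one that $D^\beta\le R$ and $D^\beta\le R_+$. Then (C) gives (c).

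Clearly (c) implies (d). It remains to prove the last assertion of the theorem when (b) fails, since that assertion contradicts (d).

**Step 1: a family of designs.** Choose coordinates $z$ in which $L=I$. Fix $a=a_0(1,2,\dots,2)$ with $1/\cosh(2a_0)>\rho^2$. This fixes $D,\Lambda,J$ and $\Gamma_0$. For an invertible $B$ and a small $\kappa>0$, put $\tilde z=\sqrt\kappa Bz$. In these coordinates the length-scale matrix of the prior is $\kappa BB^\top$. Define a design in the same coordinates by

$$\Sigma=I,\qquad S=\tfrac12(\Lambda-\kappa BB^\top).$$

Then $\tilde z$ are normal coordinates and the design is periodic. Its squared canonical correlations are the eigenvalues of $(I+S)^{-1}$, which exceed $\rho^2$. Moreover

$$\Gamma=\Gamma_0-\tfrac\kappa2BB^\top,\qquad R=D+\tfrac\kappa2J\Gamma_0^{-1}BB^\top\Gamma_0^{-1}J+\mathcal O(\kappa^2). \tag{18}$$

Condition (12) holds for $t=1/2$ and $\tilde b=\beta a$ with $\beta<1$ close to one. By (18), $R\le D^\beta$ for small $\kappa$, so the design is then stable.

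We claim that (b) holds if every stable design of this family satisfies

$$|F(iP\eta)|\le C_\delta\exp(\tfrac12\eta^\top R\eta+\delta|\eta|^2)\qquad\text{for all }\delta>0\text{ and }\eta\in\mathbb R^p, \tag{19}$$

where $C_\delta$ may depend on the design. Steps 2 and 3 prove the claim.

**Step 2: Fourier decay in a cone.** For a positive definite $N$ put

$$\phi_N(\omega)=\int e^{i\omega^\top z}\varphi_*(z)e^{-z^\top Nz/2}dz .$$

This function is bounded because $\varphi_*\in\mathcal G$. Take

$$N=\kappa B^\top\Gamma^{-1}B,\qquad \omega=\sqrt\kappa B^\top\Gamma^{-1}J\eta,\qquad \Pi=B^\top P(B^\top)^{-1}.$$

By (8), $|\phi_N(\omega)|=c\,e^{-\eta^\top R\eta/2}|F(i\eta)|$. Since $P$ commutes with diagonal matrices, (18) gives

$$\eta^\top(R-PRP)\eta=\tfrac12\big(|\omega|^2-|\Pi\omega|^2\big)+\mathcal O(\kappa)|\omega|^2 .$$

Apply (19) at $P\eta$ with $\delta=\kappa^2$. We obtain

$$|\phi_N(\omega)|\le C_{B,\kappa}\exp\{-\tfrac14|\omega|^2+\tfrac14|\Pi\omega|^2+C_B\kappa|\omega|^2\}, \tag{20}$$

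with $C_B$ independent of $\kappa$.

Fix $\epsilon\in(0,1/4)$ and a unit vector $\omega_0$. Since $p\ge2$, there is a unit vector $\omega_1\perp\omega_0$. Consider the linear map that sends $\omega_0$ to $\epsilon\omega_1$, sends $\omega_1$ to $\omega_0/\epsilon$, and fixes their orthogonal complement. It is similar to $P$, so it equals $\Pi$ for some $B$. For this $B$ and all small $\kappa$, (20) gives

$$|\phi_N(\omega)|\le C_{B,\kappa}\,e^{-(1/4-\epsilon)|\omega|^2} \tag{21}$$

on the open cone $\{|\Pi\omega|<2\epsilon|\omega|\}$. This cone contains $\omega_0$ and does not depend on $\kappa$.

**Step 3: combining the cones.** Finitely many of these cones cover the unit sphere. There is an $r\in(0,\epsilon)$ such that, for every $\omega\ne0$, the ball with center $\omega$ and radius $r|\omega|$ lies in one of them. Now choose $\kappa$ so small that (21) holds and $N<r^2I$ for each of the finitely many matrices $B$. For each of these $N$,

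$$\phi_{r^2I}(\omega)=\mathbb E\,\phi_N(\omega+\chi),\qquad\chi\sim\mathcal N(0,r^2I-N),$$

and $\Pr(|\chi|\ge r|\omega|)\le2^{p/2}e^{-|\omega|^2/4}$. Given $\omega$, use the $N$ whose cone contains its ball. Then (21) and the boundedness of $\phi_N$ give

$$|\phi_{r^2I}(\omega)|\le Ce^{-\nu|\omega|^2}\quad\text{for all }\omega,\qquad\nu=(1/4-\epsilon)(1-\epsilon)^2 .$$

By Fourier inversion, $\varphi_*$ agrees almost everywhere with an entire function, and

$$|\varphi_*(z)|\le C\exp\{|\operatorname{Im}z|^2/(4\nu)+\epsilon^2|z|^2/2\}.$$

Since $4\nu\to1$ as $\epsilon\to0$, this is (3). The claim is proved.

**Step 4: divergence.** If (b) fails, then (19) fails for some stable design of the family and some $\delta>0$. So there are vectors $\eta_k'$ with $|\eta_k'|\to\infty$ and

$$|F(iP\eta_k')|\ge\exp(\tfrac12\eta_k'^\top R\eta_k'+\delta|\eta_k'|^2).$$

For small $\gamma>0$, the vectors $\eta_k=D^{-\gamma}\eta_k'$ satisfy (13) with $\delta/2$ in place of $\delta$.

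Let $\alpha_n$ be regular, and let $n_k$ be the first $n$ with $\log(1/\alpha_n)\ge a_0l_k$. Then $n_k\to\infty$, and regularity gives $\log(1/\alpha_{n_k})/(a_0l_k)\to1$. By Lemma 4 and (S), $\alpha_{n_k}^\gamma\|\hat\varphi_{\alpha_{n_k}}\|_1\to\infty$ in probability. ∎

### A.5. Proof of Theorem 2

All matrices are now scalars, and $\Sigma_Z>1$ in normal coordinates. Direct calculation gives

$$R_+-R=\frac{2D(\Sigma_Z^2-1)}{\Sigma_Z^2-D^2}>0 .$$

Take $b=-\log R\in(0,a)$. Then $V_b=R\le R_+$, and $|\varphi_*|_b<\infty$ by Lemma 2(iii). Apply (C). ∎

### A.6. Proof of Theorem 3

(i) Write $\hat\varphi_\alpha=\bar\varphi+A_\alpha\varepsilon_{(n)}$, where $\varepsilon_{(n)}=n^{-1/2}(\varepsilon_i)_{i\le n}$. The operator $T_{(n)}^*(\alpha+T_{(n)}T_{(n)}^*)^{-1}$ has norm at most $1/(2\sqrt\alpha)$, so

$$\mathbb E\|A_\alpha\varepsilon_{(n)}\|^2\le\sigma_*^2\operatorname{tr}\Omega_0/(4n\alpha)\le C .$$

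The function $\bar\varphi$ minimizes $|K_{(n)}(\varphi_*-\psi)|^2+\alpha\|\psi\|_{\mathcal H}^2$ over $\psi\in\mathcal H$. Compare with $\psi=\Omega_0(\alpha+\Omega_0)^{-1}\varphi_*$ and use $\|K\|\le1$:

$$\alpha\,\mathbb E\|\bar\varphi\|_{\mathcal H}^2\le\|\varphi_*-\psi\|^2+\alpha\|\psi\|_{\mathcal H}^2=\alpha\langle(\alpha+\Omega_0)^{-1}\varphi_*,\varphi_*\rangle\le\alpha^{2\theta}\|\Omega_0^{-\theta}\varphi_*\|^2 .$$

Since $\|\cdot\|\le C\|\cdot\|_{\mathcal H}$, this proves (i).

(ii) Let $k$ be a large even integer and $v=(1,1,0,\dots,0)^\top/\sqrt2$. Put

$$a=(k+1,k,\dots,k),\qquad R=2e^{-k}I+\tfrac1{20}vv^\top .$$

Then $D<R<I/16$, so this defines a design, which is periodic with $a_0=1$. Take $\tilde b_j=\log16$ and $t=(\log4)/(k+1)$. As $k\to\infty$, the left side of (12) tends to $2\tanh(\log2)=6/5$. The design is therefore stable for large $k$. Let

$$M=\varrho\,\Sigma_Z,\qquad\varrho=e^{2\theta(k+1)}\ge1 .$$

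We first check (17) with $\eta=Pv$. This vector is orthogonal to $v$, so $\eta^\top R\eta=2e^{-k}$. Since $\Gamma\ge I-D\ge D$, we have $\Sigma_Z\le2\Gamma$, and (16) gives

$$R_M+D\ge\frac{R+D}{1+2\varrho}\ge\frac{vv^\top}{60\varrho}.$$

The left side of (17) is thus at least

$$\tfrac1{60}e^{-2(\gamma+\theta)(k+1)}-e^{-k}.$$

This exceeds $2e^{-k}$ for large $k$, because $\gamma+\theta<1/2$. Lemma 5 gives properties 1–3.

It remains to check that $\varphi_*\in\mathcal R(\Omega_0^\theta)$. Pass to the exogenous case, in coordinates where $\Sigma_Z=I$ and $L=\mathrm{diag}(\mu_j+\mu_j^{-1}-2)$ with $0<\mu_j<1$. In the design above we had $\Sigma_Z\ge I$ and $L\le\Lambda$, so $\mu_j\ge e^{-(k+1)}$. By (16), the transform of $\varphi_*$ is now $c\exp(-\frac12\sum_jr_ju_j^2)$, where

$$r_j=\frac{1-\mu_j^2}{1-\mu_j+\varrho}-\mu_j\in(-\mu_j,\,1/\varrho).$$

Hence $|r_j|<\mu_j^{2\theta}$. The integral (6) is then finite for $V_b=\mathrm{diag}(\mu_j^{2\theta})$, which is the required membership. ∎

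### A.7. Proof of Corollary 1

Here $L=I/2$ and $|\varphi_*(z)|=\exp(c|\operatorname{Im}z|^2-c|\operatorname{Re}z|^2)$. So (3) holds exactly when $c\le2$, and Theorem 1 gives the first claim.

If $c>2$, Section A.4 provides a periodic stable design for which (19) fails. By (16), this means $\eta^\top PR_MP\eta>\eta^\top R\eta$ for some unit vector $\eta$. Then (17) holds for small $\gamma>0$, and Lemma 5 applies. ∎
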